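# Lifted monotone projection algorithms with persistent errors in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a fixed point problem for an asymptotically strict pseudocontraction, an equilibrium problem and a zero problem for a sum of two monotone mappings, when every evaluation carries an error with a known bound. We show that a strong convergence theorem of Bin Dehaish, Bakodah, Latif and Qin fails in infinite dimensions, already for a single nonzero error. We then give a monotone projection algorithm with one additional real variable. If the solution set is nonempty, the algorithm converges strongly even when that set is unbounded and the errors do not vanish. The limit is the nearest common solution whenever the error bounds have lower limit zero. Otherwise its residual obeys an explicit estimate. In infinite dimensions this estimate is optimal, up to a constant factor, among all methods with a preassigned number of evaluations.

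*Keywords:* Hilbert space, asymptotically strict pseudocontraction, equilibrium problem, monotone operator, computational error.

*2020 MSC:* 47H09, 47J25, 65J15.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. We write $P_Dx$ for the point of a set $D$ nearest to $x$, when there is exactly one, and $F(T)$ for the set of fixed points of a mapping $T$.

We consider mappings $T:C\to C$ such that

$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2,\quad \forall x,y\in C,\ n\ge1,\tag{1.1}$$

where $\kappa\in[0,1)$ and $\{k_n\}\subset[1,\infty)$ is bounded. If $k_n\to1$, then $T$ is called an asymptotically $\kappa$-strict pseudocontraction. This notion is due to Qihou [14], and for $\kappa=0$ it gives the asymptotically nonexpansive mappings of Goebel and Kirk [6]. Replacing $k_n$ by $\sup_{i\ge n}k_i$, we always take $\{k_n\}$ to be nonincreasing.

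A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Let $B$ be maximal monotone with $D(B)\subset C$. For $r>0$ the resolvent $J_r=(I+rB)^{-1}$ is firmly nonexpansive, and $U_r=J_r(I-rA)$ satisfies $F(U_r)=(A+B)^{-1}(0)$.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$. We use the standard conditions:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

The resolvent of $F$ is denoted by $V_s$; see Lemma 1.1. The problem is to approximate a point of

$$\Omega=F(T)\cap(A+B)^{-1}(0)\cap EP(F).$$

The monotone, or shrinking, projection method is due to Takahashi, Takeuchi and Kubota [15]. Kim and Xu [8] applied a related method to asymptotically strict pseudocontractions with a bounded fixed point set, and Ge, Liang and Xiao [5] used variable coefficients to avoid boundedness. Kimura [9] allowed nonsummable errors in the projections, with the mappings evaluated exactly; see also [7]. For residual estimates for one inexactly evaluated nonexpansive mapping, see [12].

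For the three problems together, Bin Dehaish, Bakodah, Latif and Qin [1] proposed the steps

$$z_n=V_{s_n}J_{r_n}(x_n-r_nAx_n+e_n),\qquad y_n=\alpha_nx_n+(1-\alpha_n)\big(\beta_nz_n+(1-\beta_n)T^nz_n\big),\tag{1.2}$$

$$C_{n+1}=\{\lambda\in C_n:\|y_n-\lambda\|\le\|x_n-\lambda\|+(\sqrt{k_n}-1)\Theta_n+\sqrt{k_n}\|e_n\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\tag{1.3}$$

Here $x_1\in C_1=C$, $\Theta_n=\sup_{p\in\Omega}\|x_n-p\|$, $\alpha_n,\beta_n\in(0,1)$, and

$$\sup_n\alpha_n<1,\quad \kappa\le\beta_n\le\sup_i\beta_i<1,\quad s_n\ge s>0,\quad 0<r\le r_n\le r'<2\alpha.\tag{1.4}$$

Theorem 2.1 of [1] asserts that $x_n\to P_\Omega x_1$ if $k_n\to1$, $\Omega$ is nonempty and bounded, and $\sum\|e_n\|<\infty$. (Its statement prints $A$ for $B$ in the resolvent; its proof uses $B$.) The proof treats the sets (1.3) as convex. However, an additive term turns a bisecting hyperplane into a sheet of a hyperboloid, and it is the nonconvex side that is kept.

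This paper determines the effect of errors on the problem. For fixed $r\in(0,2\alpha]$ and $s>0$, we measure accuracy by the residual

$$\mathcal R(x)=\max\{\|x-Tx\|,\ \|x-U_rx\|,\ \|x-V_sx\|\},$$

which vanishes exactly on $\Omega$. Put

$$\mathcal E(d,\eta,\delta)=\Big(\inf_{m\ge1}\big\{(k_m-1)d^2+m\eta d\big\}+\delta d\Big)^{1/2}.$$

Here $d$ will be the distance from $x_1$ to $\Omega$, $\eta$ the error level for $T$, and $\delta$ the error level for the other two steps. The results are as follows.

- If $\Omega\ne\emptyset$ and bounds for the errors are known, a modified algorithm converges strongly to a point with residual $O(\mathcal E)$. It uses neither $\Theta_n$ nor $d$ (Theorem 2.1).
- In infinite dimensions, no method with a preassigned number of evaluations can guarantee a residual of smaller order (Theorem 2.2).
- The assertion of [1] is false, even if every projection in (1.3) exists and is unique (Theorem 2.4). Our modification of (1.3) restores it, for unbounded $\Omega$ and for all $e_n\to0$ (Corollary 2.5).

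The modification rests on lifting to a paraboloid, a classical device of computational geometry [4]. As in Kimura and Takahashi [10], we prove strong convergence first and identify the limit afterwards. The lower bound uses the idea of a hidden direction, which goes back to Nemirovsky and Yudin [13].

We need five lemmas.

**Lemma 1.1** ([2, 3]). *Let $F$ satisfy (A1)–(A4). For $s>0$ and $x\in H$ there is a unique $z=V_sx\in C$ such that*

$$F(z,y)+\tfrac1s\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $V_s$ is firmly nonexpansive and $F(V_s)=EP(F)$.*

The next two lemmas are standard, and we include their short proofs.

**Lemma 1.2.** *Let $A$, $B$, $F$ be as above and let $x,y\in C$.*

(a) *If $0<r\le2\alpha$, then*

$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\big(1-\tfrac r{2\alpha}\big)\|(I-U_r)x-(I-U_r)y\|^2.$$

(b) *Both $\|x-U_rx\|$ and $\|x-V_rx\|$ are nondecreasing in $r>0$.*

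*Proof.* (a) Put $g=(I-U_r)x-(I-U_r)y$ and $v=r(Ax-Ay)$. The properties of $J_r$ and $A$ give

$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\big(\tfrac{2\alpha}r-1\big)\|v\|^2-\|g-v\|^2.$$

Maximizing the right side over $v\in H$ gives (a).

(b) Let $r\le r'$, $v=x-U_rx$ and $v'=x-U_{r'}x$. Monotonicity of $B$ gives $\langle v/r-v'/r',v'-v\rangle\ge0$. Hence

$$(\|v\|-\|v'\|)(\|v\|/r-\|v'\|/r')\le0,$$

which excludes $\|v\|>\|v'\|$. For $V_r$, the same inequality follows by adding the two defining inequalities and using (A2). □

**Lemma 1.3** (cf. [8]). *Let $T$ satisfy (1.1), and put $L=(\sqrt{k_1}+\sqrt\kappa)/(1-\sqrt\kappa)$. Then every $T^m$ is $L$-Lipschitz. Moreover, for $x\in C$, $p\in F(T)$ and $\beta\in[\kappa,1]$,*

$$\|\beta x+(1-\beta)T^mx-p\|\le\sqrt{k_m}\,\|x-p\|.$$

*Proof.* By (1.1),

$$\|T^mx-T^my\|\le\sqrt{k_1}\|x-y\|+\sqrt\kappa\,(\|x-y\|+\|T^mx-T^my\|),$$

which gives the first claim. In the second claim, the square of the left side equals

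$$\beta\|x-p\|^2+(1-\beta)\|T^mx-p\|^2-\beta(1-\beta)\|x-T^mx\|^2.$$

By (1.1), this is at most $k_m\|x-p\|^2-(1-\beta)(\beta-\kappa)\|x-T^mx\|^2$. □

We now identify $H$ with $H\times\{0\}$ in the Hilbert space $H\oplus\mathbb R$. For $x,y\in H$, $a\ge1$ and $b\ge0$, we call

$$K(x,y,a,b)=\{\xi\in H\times[0,\infty):\|y-\xi\|\le a\|x-\xi\|+b\}$$

a *cut*. Given $x_1\in C$, put

$$\phi(\lambda,h)=2\|\lambda-x_1\|^2+h^2.$$

Cuts need not be convex. Nevertheless, minimizing $\phi$ over them is a convex program after a change of variables. Because $h$ has a smaller weight than $\lambda$, that program is strongly convex in $\lambda$.

**Lemma 1.4.** *Let $D\ne\emptyset$ be the intersection of $C\times[0,\infty)$ with finitely many cuts. Then $\phi$ has a unique minimizer $(\bar\lambda,\bar h)$ on $D$, and*

$$\phi(\lambda,h)\ge\phi(\bar\lambda,\bar h)+\|\lambda-\bar\lambda\|^2,\quad\forall(\lambda,h)\in D.\tag{1.5}$$

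*Proof.* Put $\tau=\|\lambda-x_1\|^2+h^2$. The map $\xi=(\lambda,h)\mapsto(\lambda,\tau)$ is a bijection of $C\times[0,\infty)$ onto the closed convex set

$$E=\{(\lambda,\tau)\in C\times\mathbb R:\tau\ge\|\lambda-x_1\|^2\}.$$

For $z\in H$, the function

$$Q_z(\lambda,\tau):=\|z-\xi\|^2=\tau-2\langle z-x_1,\lambda-x_1\rangle+\|z-x_1\|^2$$

is continuous, affine and nonnegative on $E$. The cut $K(x,y,a,b)$ is described by

$$Q_y\le a^2Q_x+2ab\sqrt{Q_x}+b^2.$$

The left side is affine and the right side is continuous and concave. Hence the image of $D$ is closed and convex.

In the new variables $\phi=\|\lambda-x_1\|^2+\tau$. This function is continuous, convex and coercive on $E$, so it has a minimizer $(\bar\lambda,\bar\tau)$ on the image of $D$. The optimality condition

$$2\langle\bar\lambda-x_1,\lambda-\bar\lambda\rangle+\tau-\bar\tau\ge0$$

is exactly (1.5). By (1.5), two minimizers have the same $\lambda$, and therefore the same $h$. □

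**Lemma 1.5.** *Let $C\times[0,\infty)=C_1\supset C_2\supset\cdots$ be sets as in Lemma 1.4, all containing a nonempty set $\Omega\subset C$. Let $(x_n,h_n)$ minimize $\phi$ on $C_n$, and put $d=\operatorname{dist}(x_1,\Omega)$ and $\Delta_n=\|x_{n+1}-x_n\|$. Then:*

(a) *$\|x_n-x_1\|\le d$, $\sum_n\Delta_n^2\le2d^2$, and $\{x_n\}$ converges strongly to some $\bar x\in C$;*

(b) *if $C_{n+1}\subset K(x_n,y,a,b)$, then*

$$\|y-x_n\|\le2\Delta_n+2\sqrt{(a^2-1)d^2+abd}+b;$$

(c) *if $\bar x\in\Omega$, then $\bar x=P_\Omega x_1$.*

*Proof.* Put $\phi_n=\phi(x_n,h_n)$. Since $\Omega\subset C_n$, we have $\phi_n\le2d^2$. By (1.5), $\|x_m-x_n\|^2\le\phi_m-\phi_n$ for $m\ge n$. These two facts give (a).

For (b), put $W=\Delta_n^2+h_{n+1}^2\le4d^2$. Since $(x_{n+1},h_{n+1})$ belongs to the cut,

$$\|y-x_{n+1}\|^2\le(a\sqrt W+b)^2-h_{n+1}^2=\Delta_n^2+(a^2-1)W+2ab\sqrt W+b^2.$$

Take square roots and apply the triangle inequality.

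For $p\in\Omega$, (1.5) gives $2\|p-x_1\|^2\ge2\|x_n-x_1\|^2+\|p-x_n\|^2$. Letting $n\to\infty$ proves (c). □

## 2. Main results

In this section $c$ denotes a constant that depends only on $\kappa$ and $k_1$ and may change from line to line.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of $H$ and let $F$ satisfy (A1)–(A4). Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and let $B$ be maximal monotone with $D(B)\subset C$. Let $T:C\to C$ satisfy (1.1) with $\{k_n\}$ nonincreasing, and let $L$ be as in Lemma 1.3. Assume that $\Omega\neq\emptyset$, $0<r\le r_n\le2\alpha$ and $s_n\ge s>0$. Let $\{\eta_n\}$ and $\{\delta_n\}$ be nonnegative sequences with finite lower limits $\eta$ and $\delta$. Let $\{x_n\}$ be generated as follows, where $m=1,\dots,n+1$ at step $n$:*

$$\begin{cases}
x_1\in C,\quad C_1=C\times[0,\infty),\\
\|w_n-U_{r_n}x_n\|\le\delta_n,\quad \|z_n-V_{s_n}x_n\|\le\delta_n,\\
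v_{n,0}=x_n,\quad v_{n,m}\in C,\quad\|v_{n,m}-Tv_{n,m-1}\|\le\eta_n,\\
y_{n,m}=\kappa x_n+(1-\kappa)v_{n,m},\\
C_{n+1}=C_n\cap K(x_n,w_n,1,\delta_n)\cap K(x_n,z_n,1,\delta_n)\cap\bigcap_{m}K(x_n,y_{n,m},\sqrt{k_m},Lm\eta_n),\\
(x_{n+1},h_{n+1})=\operatorname{argmin}_{C_{n+1}}\phi.
\end{cases}\tag{2.1}$$

*Then $\{x_n\}$ is well defined and converges strongly to a point $\bar x\in C$ with*

$$\mathcal R(\bar x)\le c\,\mathcal E(d,\eta,\delta),\qquad d=\operatorname{dist}(x_1,\Omega).\tag{2.2}$$

*If $k_n\to1$ and $\eta=\delta=0$, then $\bar x=P_\Omega x_1$.*

The errors of [1] correspond to $\eta_n=0$ and $\delta_n=\|e_n\|$.

*Proof.* First we show that $\Omega\subset C_n$. By telescoping and Lemma 1.3,

$$\|v_{n,m}-T^mx_n\|\le\sum_{j=1}^m\|T^{m-j}v_{n,j}-T^{m-j}Tv_{n,j-1}\|\le Lm\eta_n.\tag{2.3}$$

Let $p\in\Omega$. Lemma 1.3 and (2.3) give

$$\|y_{n,m}-p\|\le\sqrt{k_m}\|x_n-p\|+Lm\eta_n.$$

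Since $U_{r_n}$ and $V_{s_n}$ are nonexpansive and fix $p$, both $\|w_n-p\|$ and $\|z_n-p\|$ are at most $\|x_n-p\|+\delta_n$. Thus $p$ lies in every cut. By induction and Lemma 1.4 the process is well defined, and by Lemma 1.5(a) it converges strongly to some $\bar x$.

The function $\mathcal R$ is $(1+L)$-Lipschitz and vanishes on $\Omega$. Since $\operatorname{dist}(x_n,\Omega)\le2d$,

$$\mathcal R(x_n)\le2(1+L)d.\tag{2.4}$$

Next we estimate $\|x_n-Tx_n\|$. Apply Lemma 1.5(b) to $y_{n,m}$ and use (2.3). For $m\le n+1$ we obtain

$$\|x_n-T^mx_n\|\le c\Big(\Delta_n+\sqrt{(k_m-1)d^2+m\eta_nd}+m\eta_n\Big).$$

Now let $m\le n$. We have $k_{m+1}\le k_m$, $m+1\le2m$ and

$$\|x_n-Tx_n\|\le\|x_n-T^{m+1}x_n\|+L\|T^mx_n-x_n\|.$$

If $m\eta_n\le d$, then $m\eta_n\le\sqrt{m\eta_nd}$, and therefore

$$\|x_n-Tx_n\|\le c\Big(\Delta_n+\sqrt{(k_m-1)d^2+m\eta_nd}\Big).\tag{2.5}$$

If $m\eta_n>d$, then (2.5) follows from (2.4). So (2.5) holds whenever $1\le m\le n$.

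For the other two problems, Lemmas 1.2(b) and 1.5(b) give

$$\|x_n-U_rx_n\|\le\|x_n-w_n\|+\delta_n\le2\Delta_n+2\sqrt{\delta_nd}+2\delta_n,$$

and the same bound for $\|x_n-V_sx_n\|$. Using (2.4) when $\delta_n>d$, we find

$$\max\{\|x_n-U_rx_n\|,\|x_n-V_sx_n\|\}\le c\big(\Delta_n+\sqrt{\delta_nd}\big).\tag{2.6}$$

Finally, the whole sequence tends to $\bar x$ and $\Delta_n\to0$. Fix $m$ and pass to the limit in (2.5) along a subsequence on which $\eta_n\to\eta$. Then take the infimum over $m$. Pass to the limit in (2.6) along a possibly different subsequence on which $\delta_n\to\delta$. This proves (2.2).

If $k_n\to1$ and $\eta=\delta=0$, then $\mathcal E=0$. Hence $\bar x\in\Omega$, and Lemma 1.5(c) gives $\bar x=P_\Omega x_1$. □

We next show that (2.2) has the right order. An *$N$-query method* chooses at most $N$ points, each of which may depend on the earlier answers. At each point it receives the value of $T$ within $\eta$ and the value of $A$ within $\delta$. It then returns a point $\hat x$. It knows all the other data, and its choices may depend measurably on a random seed. In the next theorem $U_1=I-A$, so evaluating $A$ is the same as evaluating $U_1$.

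**Theorem 2.2.** *Let $C=H=\ell^2\oplus\mathbb R$, $x_1=0$, $B=0$, $F=0$ and $r=s=1$. Let $\{k_n\}\subset[1,\infty)$ be nonincreasing, and let $d>0$ and $\eta,\delta\in[0,d]$ satisfy $\mathcal E(d,\eta,\delta)>0$. For every $N$ and every $N$-query method there exist a mapping $T$ satisfying (1.1) with $\kappa=0$, a $\frac12$-inverse-strongly monotone mapping $A$, and admissible answers, such that $\Omega$ is a single point at distance $d$ from $x_1$ and*

$$\mathcal R(\hat x)\ge\tfrac16\,\mathcal E(d,\eta,\delta)$$

*with probability at least $9/10$.*

*Proof.* We distinguish two cases.

- *Case 1:* $\delta d\le\mathcal E^2/2$. Put $k_n'=k_n$ and $\theta=\eta/d$.
- *Case 2:* $\delta d>\mathcal E^2/2$. Put $k_n'=1$ and $\theta=\delta/d$.

Define

$$\gamma=(1+\theta)^{-1/2},\qquad \mu^2=\inf_{m\ge1}(k_m'-1+m\theta),\quad \mu\ge 0.$$

In both cases $\mu d\ge\mathcal E/\sqrt2>0$, $\gamma\ge1/\sqrt2$ and $1-\gamma\le\theta$.

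Let $\{g_j\}$ be an orthonormal basis of $\ell^2$ and put $p_j=dg_j$. For $(u,t)\in H$, let

$$\sigma_ju=p_j+\gamma(u-p_j),\qquad f_j(u)=\mu\min\{d/2,\|u-p_j\|\},\qquad S_j(u,t)=\big(\sigma_ju,f_j(\sigma_ju)\big).$$

Then $S_j^n(u,t)=(\sigma_j^nu,f_j(\sigma_j^nu))$. The square of the Lipschitz constant of $S_j^n$ is therefore at most

$$(1+\mu^2)\gamma^{2n}\le\frac{k_n'+n\theta}{(1+\theta)^n}\le k_n'.$$

Let $P(u,t)=(u,0)$. In Case 1 take $T=S_j$ and $A=I-P$. In Case 2 take $T=P$ and $A=I-S_j$. In both cases $T$ satisfies (1.1) with $\kappa=0$. Also $I-A$ is nonexpansive, so $A$ is $\frac12$-inverse-strongly monotone. Moreover,

$$\Omega=\{(p_j,0)\},\qquad\mathcal R(u,t)\ge\max\{|t|,|t-f_j(\sigma_ju)|\}\ge\tfrac12f_j(\sigma_ju).\tag{2.7}$$

Report $P$ exactly, and report $(\gamma u,f_j(\sigma_ju))$ in place of $S_j(u,t)$. The error is $(1-\gamma)d\le\theta d$, so these answers are admissible.

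It remains to choose $j$. Consider the reference run in which $(\gamma u,\mu d/2)$ is reported instead. This run does not depend on $j$. Let $G_j$ be the event that all of its query points and its output $(u,t)$ satisfy $\gamma\|u-p_j\|\ge d/2$, that is, $f_j(\sigma_ju)=\mu d/2$.

For each $u\in\ell^2$ we have $\|u-p_j\|^2\to\|u\|^2+d^2$ as $j\to\infty$, and $\gamma>1/2$. A run has finitely many points, so for each seed the event $G_j$ occurs for all large $j$. Hence some $G_j$ has probability at least $9/10$.

On that event, induction on the queries shows that the run for the $j$th problem coincides with the reference run. By (2.7), $\mathcal R(\hat x)\ge\mu d/4\ge\mathcal E/6$. □

The upper bound is also attained with a preassigned number of evaluations, so the two theorems match.

**Corollary 2.3.** *In Theorem 2.1, let $\eta_n\equiv\eta\le d$ and $\delta_n\equiv\delta\le d$, and suppose that $\mathcal E=\mathcal E(d,\eta,\delta)>0$. There is an integer $n$, depending only on $\{k_m\}$, $\eta/d$ and $\delta/d$, with the following property. If $i\le2n$ minimizes the computed residual*

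$$\max\{\|x_i-v_{i,1}\|,\|x_i-w_i\|,\|x_i-z_i\|\},$$

*then $\mathcal R(x_i)\le c\,\mathcal E$.*

*Proof.* Choose $m$ with $(k_m-1)d^2+m\eta d\le2\mathcal E^2$, and then $n\ge\max\{m,2d^2/\mathcal E^2\}$. By Lemma 1.5(a), some $j\in(n,2n]$ has $\Delta_j\le\mathcal E$. Then (2.5) and (2.6) give $\mathcal R(x_j)\le c\,\mathcal E$. Computed and true residuals differ by at most $\max\{\eta,\delta\}\le\mathcal E$, and the claim follows. □

For example, let $d=1$ and $\eta,\delta\le1/2$. The optimal residual in infinite dimensions has the following orders.

| $k_n$ | optimal residual |
|---|---|
| $1$ | $\sqrt\eta+\sqrt\delta$ |
| $1+q^n$, $0<q<1$ | $\sqrt{\eta\log(1/\eta)}+\sqrt\delta$ |
| $1+n^{-a}$, $a>0$ | $\eta^{a/(2a+2)}+\sqrt\delta$ |

We now show that the projection step (1.3) has to be changed.

**Theorem 2.4.** *Let $C=H=\ell^2$, $x_1=0$, $B=0$, $F=0$, $\kappa=0$, $k_n\equiv1$ and $M\ge10$. There exist a metric projection $T$ onto a line, an inverse-strongly monotone mapping $A$, parameters satisfying (1.4), and errors with $\|e_1\|=2/3$ and $e_n=0$ for $n\ge2$, such that:*

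(a) *$\Omega=\{p\}$ with $\|p\|>M$;*

(b) *every set $C_n$ generated by (1.2)–(1.3) has exactly one point nearest to $x_1$;*

(c) *$x_n\rightharpoonup0$ and $\|x_n\|\to1$.*

*In particular, $\{x_n\}$ does not converge strongly, and its weak limit is not in $\Omega$.*

*Proof.* We first prescribe $x_n$ and $y_n$, and then construct data that generate them.

Let $\{g_n\}$ be an orthonormal basis, $g=g_1$ and $p=-g+Mg_2$. For a number $q>2$ to be fixed later, put

$$u_3=g_3,\qquad u_{n+1}=q^{-1}u_n+\sqrt{1-q^{-2}}\,g_{n+1}\quad(n\ge3).$$

Then $\langle u_n,u_m\rangle=q^{-|n-m|}$ and $u_n\rightharpoonup0$. Define

$$b_2=g,\qquad b_n=g+q^nu_n\quad(n\ge3),\qquad x_n=\frac{b_n}{\|b_n\|+2}\quad(n\ge2).$$

This sequence satisfies (c). Put $\pi_n=q^{-n}u_n-g$ for $n\ge3$, and

$$\nu_2=\pi_3,\qquad\nu_n=q^n\pi_{n+1}-(q^n-1)\pi_n=q^{-1}u_{n+1}-(1-q^{-n})u_n-g\quad(n\ge3).\tag{2.8}$$

We have $\langle\pi_n,b_m\rangle=0$ for $m\ge n\ge3$, and $\langle\pi_{n+1},b_n\rangle<0$ for $n\ge2$. Hence

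$$\langle\nu_n,x_n\rangle<0,\qquad\langle\nu_n,x_m\rangle=0\quad(m>n\ge2).\tag{2.9}$$

Let $y_1=\frac43g$. For $n\ge2$ let

$$y_n=x_n-2\frac{\langle x_n,\nu_n\rangle}{\|\nu_n\|^2}\nu_n.$$

*The nearest points.* Squaring shows that $\|y_1-\lambda\|\le\|\lambda\|+\frac23$ is equivalent to $\|\lambda\|+2\langle\lambda,g\rangle\ge1$. For $n\ge2$, the inequality $\|y_n-\lambda\|\le\|x_n-\lambda\|$ is equivalent to $\langle\nu_n,\lambda\rangle\ge0$. So, for $n\ge2$, the sets (1.3) are

$$C_n=\{\lambda:\|\lambda\|+2\langle\lambda,g\rangle\ge1,\ \langle\nu_i,\lambda\rangle\ge0\text{ for }2\le i<n\}.$$

By (2.9) and the definition of $x_n$, we have $x_n\in C_n$.

Let $\lambda\in C_n$. If $n\ge3$, induction using (2.8) gives $\langle\pi_n,\lambda\rangle\ge0$, and therefore $\langle b_n,\lambda\rangle\ge\|b_n\|^2\langle g,\lambda\rangle$. The last inequality is trivial for $n=2$. Thus

$$1\le\|\lambda\|+\frac{2\langle b_n,\lambda\rangle}{\|b_n\|^2}\le\|\lambda\|\Big(1+\frac2{\|b_n\|}\Big)=\frac{\|\lambda\|}{\|x_n\|}.$$

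Equality throughout forces $\lambda$ to be a positive multiple of $b_n$, and hence $\lambda=x_n$. So $x_n$ is the unique point of $C_n$ nearest to $0$.

*The steps $n\ge2$.* We have $x_2=g/3$. As $q\to\infty$, we have $y_2\to-g/3$ and, uniformly in $n\ge3$, $x_n-u_n\to0$ and $y_n\to-g$. Consider the map $x_n\mapsto y_n$ ($n\ge2$), $p\mapsto p$. For distinct $n,m\ge3$, the squared distances have the following uniform limits.

| pair | before | after |
|---|---|---|
| $x_n,\ x_m$ | $2$ | $0$ |
| $x_2,\ x_n$ | $10/9$ | $4/9$ |
| $x_n,\ p$ | $M^2+2$ | $M^2$ |
| $x_2,\ p$ | $M^2+16/9$ | $M^2+4/9$ |

Fix $q$ so large that the map decreases the squared distance between any two distinct points by at least $1/2$.

Let $T$ be the metric projection onto the line through $p$ and $2g$, so that $T^n=T$. For $\beta\in(0,1)$, the affine map $R_\beta=\beta I+(1-\beta)T$ has the inverse $T+\beta^{-1}(I-T)$. For $t\in(0,1)$ and $n\ge2$, put

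$$\alpha_n=t,\quad\beta_n=1-t,\quad r_n=s_n=1,\quad z_n=R_{1-t}^{-1}\Big(\frac{y_n-tx_n}{1-t}\Big).$$

As $t\to0$, $z_n-y_n\to0$ uniformly in $n$. Fix $t$ so small that the map $x_n\mapsto z_n$, $p\mapsto p$ decreases each of these squared distances by at least $1/3$. Its domain is bounded, so it has a Lipschitz constant $\gamma<1$.

By the Kirszbraun–Valentine theorem [11, 16], a $\gamma$-Lipschitz map from a subset of $H$ into $H$ has a $\gamma$-Lipschitz extension to $H$. Let $S$ be such an extension and put $A=I-S$. For $v=x-y$ and $w=Sx-Sy$, the bound $\|w\|\le\gamma\|v\|$ gives

$$(1+\gamma)\langle v-w,v\rangle-\|v-w\|^2=\gamma\|v\|^2+(1-\gamma)\langle v,w\rangle-\|w\|^2\ge0.$$

So $A$ is $\alpha$-inverse-strongly monotone with $2\alpha=2/(1+\gamma)>1$. Its only zero is $p$, which proves (a). Since $B=0$ and $F=0$, both resolvents are the identity. Hence (1.2) holds for $n\ge2$ with $e_n=0$.

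*The first step.* Put $\beta_1=1/3$, $s_1=1$ and

$$e_1=r_1A0+R_{1/3}^{-1}\Big(\frac{4g}{3(1-\alpha_1)}\Big).$$

Then (1.2) gives $y_1=\frac43g$ for all $\alpha_1,r_1\in(0,1)$. Let $\Pi$ be the orthogonal projection onto $\mathbb R(3g-Mg_2)$. Since $Tz=2g+\Pi(z-2g)$,

$$\big\|R_{1/3}^{-1}(\tfrac43g)\big\|=\tfrac43\|\Pi g\|=\frac4{\sqrt{9+M^2}}<\frac23.$$

Fix $r_1$ so small that $\|e_1\|<2/3$ when $\alpha_1$ is near $0$. Since $\|e_1\|\to\infty$ as $\alpha_1\to1$, some $\alpha_1\in(0,1)$ gives $\|e_1\|=2/3$.

All the restrictions (1.4) hold. By induction, (1.2)–(1.3) generate the prescribed sequences. □

The additional variable repairs the scheme of [1] without any change to (1.2). It also removes the boundedness of $\Omega$, the numbers $\Theta_n$ and the summability of the errors.

**Corollary 2.5.** *Let $C,F,A,B,T$ be as in Theorem 2.1, with $k_n\to1$ and $\Omega\ne\emptyset$. Assume (1.4) and $e_n\to0$. Let $x_1\in C$ and $C_1=C\times[0,\infty)$, define $y_n$ by (1.2), and put*

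$$C_{n+1}=C_n\cap K\big(x_n,y_n,\sqrt{k_n},\sqrt{k_n}\|e_n\|\big),\qquad(x_{n+1},h_{n+1})=\operatorname{argmin}_{C_{n+1}}\phi.$$

*Then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

*Proof.* Put $w_n=J_{r_n}(x_n-r_nAx_n+e_n)$ and $v_n=\beta_nz_n+(1-\beta_n)T^nz_n$. For $p\in\Omega$, Lemmas 1.1–1.3 give

$$\frac{\|v_n-p\|}{\sqrt{k_n}}\le\|z_n-p\|\le\|w_n-p\|\le\|U_{r_n}x_n-p\|+\|e_n\|\le\|x_n-p\|+\|e_n\|.\tag{2.10}$$

Hence $\Omega\subset C_n$ for all $n$. By Lemma 1.5, $x_n\to\bar x$ and $y_n-x_n\to0$. Since $\sup\alpha_n<1$, we get $v_n\to\bar x$, so every member of (2.10) tends to $\|\bar x-p\|$.

Lemma 1.2(a) now gives $x_n-U_{r_n}x_n\to0$, and firm nonexpansiveness of $V_{s_n}$ gives $w_n-z_n\to0$. Thus $w_n\to\bar x$ and $z_n\to\bar x$. By Lemma 1.2(b), $U_r\bar x=V_s\bar x=\bar x$.

Since $\sup\beta_n<1$, we also have $T^nz_n\to\bar x$, and so $T^n\bar x\to\bar x$ by Lemma 1.3. Therefore $T\bar x=\lim T^{n+1}\bar x=\bar x$. Thus $\bar x\in\Omega$, and Lemma 1.5(c) applies. □

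Finally, in finite dimensions ordinary nearest points can be used with the cuts of (2.1), and the errors then enter linearly. By Theorem 2.2, this accuracy cannot in general be guaranteed within a preassigned number of evaluations in infinite dimensions.

**Proposition 2.6.** *In the setting of Theorem 2.1, let $\dim H<\infty$. Replace the last line of (2.1) by the choice of any point $x_{n+1}$ of $C_{n+1}\cap H$ nearest to $x_1$. Then*

$$\limsup_{n\to\infty}\mathcal R(x_n)\le\Big(1+\frac L{1-\kappa}\Big)\limsup_{n\to\infty}\max\{\eta_n,\delta_n\}.$$

*If $k_n\to1$ and $\eta_n,\delta_n\to0$, then $x_n\to P_\Omega x_1$.*

*Proof.* As before, the closed sets $C_n\cap H$ decrease and contain $\Omega$. So nearest points exist and $\|x_n-x_1\|\le d$. Suppose that $x_{n_i}\to x$. Then $x$ lies in every $C_n$, and hence

$$\max\{\|w_{n_i}-x\|,\|z_{n_i}-x\|\}\le\delta_{n_i}+o(1),\qquad\|y_{n_i,1}-x\|\le L\eta_{n_i}+o(1).$$

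By (2.1) and Lemma 1.2(b),

$$\mathcal R(x_{n_i})\le\max\Big\{2\delta_{n_i},\Big(1+\frac L{1-\kappa}\Big)\eta_{n_i}\Big\}+o(1).$$

Every subsequence has a convergent subsequence, so the estimate follows.

If the errors tend to zero, every cluster point belongs to $\Omega$ and is within distance $d$ of $x_1$. When $k_n\to1$, Theorem 2.1 shows that $P_\Omega x_1$ is the only such point. □
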